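\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Lower Bounds on the Total Variation Distance between Product Distributions and a Gaussian Bound for Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $r^2$ be the sum of the squared total variation distances between the corresponding factors of two product distributions. It is proved that, for $r\ge1$, the total variation distance between the products is at least $2\Phi(r)-1$, where $\Phi$ is the standard normal distribution function. This is the exact infimum over all finite products, and the bound fails for every $0<r<1$. For $r\le0.78$ the infimum is $r/\sqrt2$, and in the remaining interval it is located to within $0.007$. It follows that the best constant in Kontorovich's tensorization inequality is $2\Phi(1)-1=0.6826\ldots$. The exact minimum is also found for any given number of factors that have a common distance. It is attained by repeating one pair of 2-element distributions. Applications to binary hypothesis testing and to sums of independent centered random variables are given.
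\end{abstract}

\section{Introduction}

The total variation distance determines the least error probability in testing between two equally likely hypotheses. Suppose that $n$ independent observations are available, and that the two possible laws of the $i$-th observation are at distance $\eps_i$. These numbers do not determine the distance between the two joint laws $\bP$ and $\bQ$. Its largest possible value is well known to be $1-\prod_i(1-\eps_i)$. A guarantee on the error probability requires its smallest possible value, which is the subject of this paper.

For one observation, Gilardoni \cite{Gilardoni} found the minimum of a symmetric $f$-divergence at a given total variation distance $\eps$. Sason \cite{Sason} gave tight bounds of this kind for the Bhattacharyya coefficient, the Chernoff information, the capacitory discrimination and Jeffreys' divergence. In each case, the hardest pair to distinguish is a symmetric pair of 2-element distributions. In particular, the least Chernoff information is $-\frac12\log(1-\eps^2)$, which gives the worst-case exponent of the Bayesian error probability. The corresponding bound on the Bhattacharyya coefficient yields
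\begin{equation}
\tv(\bP,\bQ)\ \ge\ 1-\prod_{i=1}^n\sqrt{1-\eps_i^2}\ \ge\ 1-e^{-r^2/2},
\qquad r^2\triangleq\sum_{i=1}^n\eps_i^2 .
\label{eq:old}
\end{equation}

A bound similar to \eqref{eq:old} is known in cryptography as the direct product lemma \cite{SV}. Such bounds have the wrong order when $r$ is small, a regime studied by Reyzin \cite{Reyzin}. Kontorovich \cite{Kon} proved that
\begin{equation}
\tv(\bP,\bQ)\ge c\,\min\{1,r\}
\label{eq:kon}
\end{equation}
for an absolute constant $c>0$. Recent work compares $\tv(\bP,\bQ)$ with the distance between homogenized products \cite{Kon26}, and characterizes it by analytic expressions \cite{AKVZ,Smirnov}. These results hold up to constant factors. Exact results are known for two special cases of the limit $\eps_i\to0$, where the problem concerns the mean absolute value of a sum of independent centered random variables. They are Szarek's inequality for Rademacher sums \cite{Szarek}, and Mattner's inequality for identically distributed summands \cite{Mattner}.

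This paper gives exact results for distances that need not be small, without assuming that the factors are symmetric or identical. The main one is
\[
\inf\,\tv(\bP,\bQ)=2\Phi(r)-1,\qquad r\ge1,
\]
where the infimum is over all finite products with the given $r$. Thus the error probability suggested by the normal approximation is a rigorous upper bound, for any number of observations, as soon as $r\ge1$. We also find the infimum for $r\le0.78$, the best constant in \eqref{eq:kon}, and the exact minimum for every $n$ when the distances $\eps_i$ are equal. In the last problem, the symmetric pair is optimal for even $n$, and an asymmetric pair attains the minimum for odd $n\ge3$.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:bounds} states the bounds, then proves and discusses them. Section~\ref{sec:appl} contains the applications.

\section{Preliminaries}
\label{sec:prelim}

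Logarithms are natural. The Bernoulli distribution with mean $p$ is denoted by $\Ber(p)$. The beta density on $(0,1)$ proportional to $t^{j-1}(1-t)^{l-1}$ is denoted by $\beta_{j,l}$.

\begin{definition}
For probability distributions $P,Q$ on a measurable space and $\gamma\ge1$, let
\[
E_\gamma(Q\|P)\triangleq\sup_A\,\{Q(A)-\gamma P(A)\}.
\]
The {\em total variation distance} is $\tv(P,Q)\triangleq E_1(Q\|P)$.
\end{definition}

These are $f$-divergences. By the data processing inequality, an $f$-divergence $D_f(P\|Q)$ does not increase when both distributions are passed through the same channel.

Throughout, $(P_i,Q_i)$ is a pair of distributions on an arbitrary measurable space, and
\[
\bP\triangleq P_1\times\cdots\times P_n,\qquad
\bQ\triangleq Q_1\times\cdots\times Q_n,\qquad
\eps_i\triangleq\tv(P_i,Q_i).
\]
The {\em symmetric pair} at distance $\eps$ is $U_\eps\triangleq\Ber(\frac{1-\eps}2)$, $V_\eps\triangleq\Ber(\frac{1+\eps}2)$.

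Choose a set $A_i$ with $Q_i(A_i)-P_i(A_i)=\eps_i$, and replace the $i$-th observation by the indicator of $A_i$. By data processing, it suffices to prove each of our lower bounds for
\begin{equation}
P_i=\Ber(p_i),\qquad Q_i=\Ber(q_i),\qquad q_i-p_i=\eps_i .
\label{eq:binary}
\end{equation}
For bounds on $\tv$ and $E_\gamma$, continuity allows us to assume also that $0<p_i<q_i<1$.

\begin{definition}
For distributions $P,Q$ on a finite set, let
\[
h_{P,Q}(t)\triangleq\sum_{x\colon P(x)Q(x)>0}P(x)^{\frac12-\ii t}\,Q(x)^{\frac12+\ii t},\qquad t\in\mathbb R .
\]
\end{definition}

This is the Hellinger transform, restricted to a vertical line. It is multiplicative over products, and $h_{P,Q}(0)$ is the Bhattacharyya coefficient. Let $\tau$ have the Cauchy density $\frac{2}{\pi(1+4t^2)}$. Since $\E\,e^{\ii\tau y}=e^{-|y|/2}$, we have the known identity (see, e.g., \cite{VZ})
\begin{equation}
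1-\tv(P,Q)=\sum_x\min\{P(x),Q(x)\}=\E\,h_{P,Q}(\tau).
\label{eq:cauchy}
\end{equation}

\begin{definition}
For real $s\ge2$ and $\eps\in[0,1]$, let
\[
T_s(\eps)\triangleq c_s\int_0^\eps(1-u^2)^{\frac s2-1}\,du,\qquad
c_s\triangleq\frac{2\,\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2)},
\]
so that $T_s(1)=1$. For $r\ge0$, let $G_s(r)\triangleq T_s(\min\{1,r/\sqrt s\})$.
\end{definition}

For example, $T_2(\eps)=\eps$ and $T_4(\eps)=(3\eps-\eps^3)/2$. Each $G_s$ is concave on $[0,\infty)$. Since $c_s/\sqrt s\to\sqrt{2/\pi}$,
\begin{equation}
\lim_{s\to\infty}G_s(r)=2\Phi(r)-1 .
\label{eq:limit}
\end{equation}

\section{Derivation of Tight Bounds for Product Distributions}
\label{sec:bounds}

The bounds are stated in the first four subsections. Their proofs are collected in Section~\ref{sec:proofs}.

\subsection{A Bound for Arbitrary Distances between the Factors}

\begin{theorem}
\label{thm:general}
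Let $s_1,\ldots,s_n\ge2$ be real numbers with $\sum_i1/s_i=1$. Then
\begin{equation}
1-\tv(\bP,\bQ)\le\prod_{i=1}^n\bigl(1-T_{s_i}(\eps_i)\bigr)^{1/s_i}.
\label{eq:general}
\end{equation}
Equality holds if $n$ is even, every $s_i$ equals $n$, and every pair equals $(U_\eps,V_\eps)$.
\end{theorem}

\begin{corollary}
\label{cor:mean}
Let $n\ge2$ and $\bar\eps\triangleq\frac1n\sum_i\eps_i$. Then $\tv(\bP,\bQ)\ge T_n(\bar\eps)$. For even $n$, this bound is attained for every value of $\bar\eps$.
\end{corollary}

\subsection{Tight Bounds for a Given Sum of Squared Distances}

For $r>0$, let $L(r)$ be the infimum of $\tv(\bP,\bQ)$ over all $n\ge1$ and all pairs with $\sum_i\eps_i^2=r^2$.

\begin{theorem}
\label{thm:gauss}
For every $r>0$,
\begin{equation}
\inf_{s\in[2,\infty)}G_s(r)\ \le\ L(r)\ \le\ \inf_{n\in\{2,4,6,\ldots\}}G_n(r).
\label{eq:sandwich}
\end{equation}
Furthermore:
\begin{enumerate}
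\item[(a)] If $r\ge1$, then $L(r)=2\Phi(r)-1$.
\item[(b)] If $0<r<1$, then $(2\Phi(1)-1)\,r\le L(r)<2\Phi(r)-1$.
\item[(c)] If $0<r\le0.78$, then $L(r)=r/\sqrt2$. This value is attained by two copies of the symmetric pair at distance $r/\sqrt2$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give \eqref{eq:kon} with $c=2\Phi(1)-1$, and the case $r=1$ rules out any larger constant.

\begin{corollary}
The largest constant for which \eqref{eq:kon} holds for all finite products is $c=2\Phi(1)-1=0.6826\ldots$.
\end{corollary}

\subsection{The Minimum for a Given Number of Factors with a Common Distance}

\begin{proposition}
\label{prop:iid}
Let $n\ge3$, $\eps\in(0,1)$ and $\gamma\ge1$. Subject to $\eps_1=\cdots=\eps_n=\eps$, the minimum of $E_\gamma(\bQ\|\bP)$ is attained by $\bP=\Ber(p)^n$ and $\bQ=\Ber(p+\eps)^n$ for some $p\in[0,1-\eps]$.
\end{proposition}

For $\gamma=1$, the minimizing value of $p$ can be identified.

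\begin{theorem}
\label{thm:exact}
Let $n\ge2$, $\eps\in(0,1)$ and $k=\lfloor n/2\rfloor$. Let $p$ be the unique solution in $(0,1-\eps)$ of
\begin{equation}
p^k(1-p)^{n-k}=(p+\eps)^k(1-p-\eps)^{n-k}.
\label{eq:tie}
\end{equation}
Then
\begin{equation}
M_n(\eps)\triangleq\min_{\eps_1=\cdots=\eps_n=\eps}\tv(\bP,\bQ)=\int_p^{p+\eps}\beta_{k,n-k}(t)\,dt,
\label{eq:exact}
\end{equation}
and the minimum is attained by $\bP=\Ber(p)^n$ and $\bQ=\Ber(p+\eps)^n$.
\end{theorem}

\begin{remark}
\label{rem:three}
For even $n$, the pair in Theorem~\ref{thm:exact} is symmetric and $M_n=T_n$. For odd $n$ it is asymmetric. For instance,
\[
M_3(\eps)=\frac\eps3\Bigl(2+\sqrt{4-3\eps^2}\Bigr),
\]
whereas three copies of the symmetric pair are at the larger distance $(3\eps-\eps^3)/2$.
\end{remark}

\subsection{Tight Bounds on Other Symmetric Divergences}

Consider an $f$-divergence that has, for all $P,Q$ on finite sets, a representation
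\begin{equation}
D_f(P\|Q)=\int_{\mathbb R}\bigl(1-h_{P,Q}(t)\bigr)\,d\mu(t)
\label{eq:hilbert}
\end{equation}
with a finite, symmetric, positive measure $\mu$. The total variation distance is an example, by \eqref{eq:cauchy}. Other examples (see \cite{FT,VZ}) are the capacitory discrimination $D(P\|\frac{P+Q}2)+D(Q\|\frac{P+Q}2)$, where $D$ is the relative entropy, and the triangular discrimination $\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)}$. Their measures are, respectively,
\[
\frac{2\,dt}{(1+4t^2)\cosh\pi t}\qquad\text{and}\qquad\frac{2\,dt}{\cosh\pi t}.
\]
For this class, the extremality of the symmetric pair in \cite{Gilardoni,Sason} extends to any even number of observations.

\begin{theorem}
\label{thm:hilbert}
Let $D_f$ be an $f$-divergence of the form \eqref{eq:hilbert}. If $n$ is even and $\eps_1=\cdots=\eps_n=\eps$, then
\[
D_f(\bP\|\bQ)\ge D_f(U_\eps^n\|V_\eps^n).
\]
\end{theorem}

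\subsection{Proofs}
\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:mean}}

We combine a Fourier representation with H\"older's inequality, following the plan of Haagerup's proof of Szarek's inequality \cite{Haagerup}. The following lemma handles asymmetric pairs at any distance.

\begin{lemma}
\label{lem:key}
Let $0<p<q<1$, $\eps=q-p$ and $h=h_{\Ber(p),\Ber(q)}$. For every $s\ge2$,
\[
\E\,|h(\tau)|^s\le1-T_s(\eps),
\]
with equality if $p+q=1$.
\end{lemma}

\begin{IEEEproof}
Put $a=q(1-p)$, $b=p(1-q)$, $\lambda=\log(a/b)$ and $\rho=\sqrt{b/a}=e^{-\lambda/2}$. Then $a-b=\eps$, and
\[
|h(t)|^2=1-a-b+2\sqrt{ab}\,\cos\lambda t
=1-a\,|1-\rho e^{\ii\lambda t}|^2
=1-\frac{\eps}{K_\rho(\lambda t)},
\]
where
\[
K_\rho(\theta)=\frac{1-\rho^2}{|1-\rho e^{\ii\theta}|^2}=\sum_{j\in\mathbb Z}\rho^{|j|}e^{\ii j\theta}
\]
is the Poisson kernel. Since $\E\,e^{\ii j\lambda\tau}=\rho^{|j|}$, the same kernel is the density of $\lambda\tau$ modulo $2\pi$ with respect to $d\theta/2\pi$. Hence
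\begin{equation}
\E\,|h(\tau)|^s=\int_{-\pi}^{\pi}\varphi\bigl(K_\rho(\theta)\bigr)\,\frac{d\theta}{2\pi},
\qquad\varphi(y)\triangleq y\Bigl(1-\frac\eps y\Bigr)^{s/2}.
\label{eq:poisson}
\end{equation}
The function $\varphi$ is convex on $[\eps,\infty)$, because it is a perspective of the convex function $v\mapsto(1-v)^{s/2}$ on $[0,1]$.

By the Cauchy--Schwarz inequality, $\sqrt a+\sqrt b\le1$, with equality if $p+q=1$. Therefore
\[
\min_\theta K_\rho(\theta)=\frac{1-\rho}{1+\rho}=\frac{\eps}{(\sqrt a+\sqrt b)^2}\ge\eps ,
\]
so $\rho\le\rho_0\triangleq\frac{1-\eps}{1+\eps}$, with equality for the symmetric pair. If $\rho<\rho_0$, then $K_\rho$ is the convolution of $K_{\rho_0}$ with the probability density $K_{\rho/\rho_0}$. By Jensen's inequality, the integral in \eqref{eq:poisson} is at most its value at $\rho_0$. Call this value $I(\eps)$.

We have $\eps/K_{\rho_0}(\theta)=\eps^2\cos^2\frac\theta2+\sin^2\frac\theta2$. The substitution $\tan\frac\theta2=\eps x$ gives
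\begin{equation}
I(\eps)=\frac1\pi\int_{\mathbb R}\Bigl(\frac{1-\eps^2}{1+\eps^2x^2}\Bigr)^{s/2}\frac{dx}{1+x^2}.
\label{eq:I}
\end{equation}
Differentiating, and then substituting $y=\eps x$, we obtain
\[
I'(\eps)=-(1-\eps^2)^{\frac s2-1}\cdot\frac s\pi\int_{\mathbb R}(1+y^2)^{-\frac s2-1}\,dy .
\]
Since $I(0+)=1$ and $I(1-)=0$, it follows that $I=1-T_s$.
\end{IEEEproof}

Assume \eqref{eq:binary}, and write $h_i=h_{P_i,Q_i}$. By \eqref{eq:cauchy} and H\"older's inequality,
\[
1-\tv(\bP,\bQ)=\E\prod_ih_i(\tau)\le\prod_i\bigl(\E\,|h_i(\tau)|^{s_i}\bigr)^{1/s_i},
\]
and Lemma~\ref{lem:key} gives \eqref{eq:general}. For the symmetric pair $h$ is real, so $h^n=|h|^n$ for even $n$. This proves the statement on equality.

For Corollary~\ref{cor:mean}, take $s_i=n$. The function $1-T_n$ is log-concave, being the tail integral of a log-concave density. Hence the right side of \eqref{eq:general} is at most $1-T_n(\bar\eps)$.

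\subsubsection{Proof of Theorem~\ref{thm:gauss}}

Discard the factors with $\eps_i=0$. If some $\eps_i^2\ge r^2/2$, then
\[
\tv(\bP,\bQ)\ge\eps_i\ge r/\sqrt2\ge G_2(r).
\]
Otherwise, apply Theorem~\ref{thm:general} with $s_i=r^2/\eps_i^2$. Since $T_{s_i}(\eps_i)=G_{s_i}(r)$, it gives $\tv(\bP,\bQ)\ge\min_iG_{s_i}(r)$. This proves the lower bound in \eqref{eq:sandwich}.

For even $n\ge r^2$, the value $G_n(r)$ is attained by $n$ symmetric pairs at distance $r/\sqrt n$. For $n<r^2$ we have $G_n(r)=1$. This proves the upper bound. In particular, $L(r)\le r/\sqrt2$, and $L(r)\le2\Phi(r)-1$ by \eqref{eq:limit}.

We next compare $G_s$ with $G_{s+2}$. We have
\[
T_{s+2}(\eps)=T_s(\eps)+\frac{c_s}s\,\eps(1-\eps^2)^{s/2},
\]
because the right side runs from $0$ to $1$ and its derivative is proportional to $(1-\eps^2)^{s/2}$. Let $0<r\le1$ and $a=r/\sqrt{s+2}$. Then
\begin{align}
G_s(r)-G_{s+2}(r)
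&=c_s\left[\int_a^{r/\sqrt s}(1-u^2)^{\frac s2-1}du-\frac as(1-a^2)^{s/2}\right]\nonumber\\
&=\frac{c_sa}s(1-a^2)^{s/2}\,\bigl(R_s(r)-1\bigr),
\label{eq:step}
\end{align}
where the substitution $u=a\sqrt{1+2x/s}$ gives
\begin{equation}
R_s(r)=\frac{s+2}{s+2-r^2}\int_0^1(1-wx)^{\frac s2-1}\Bigl(1+\frac{2x}s\Bigr)^{-\frac12}dx,
\qquad w=\frac{2r^2}{s(s+2-r^2)} .
\label{eq:R}
\end{equation}

{\em Part (a).} First let $r=1$, so that $w=\frac2{s(s+1)}$. We use the elementary bounds
\begin{gather*}
\log\frac{s+2}{s+1}\ge\frac2{2s+3},\qquad
\int_0^1\log(1-wx)\,dx\ge-\frac{w}{2(1-w)}=-\frac1{s^2+s-2},\\
\int_0^1\log\Bigl(1+\frac{2x}s\Bigr)dx\le\log\Bigl(1+\frac1s\Bigr)\le\frac{2s+1}{2s(s+1)} .
\end{gather*}
Together with Jensen's inequality in \eqref{eq:R}, they give
\begin{align*}
\log R_s(1)&\ge\frac2{2s+3}-\frac{s-2}{2(s^2+s-2)}-\frac{2s+1}{4s(s+1)}\\
&=\frac{2s^3+3s^2+9s+6}{4s(s+1)(2s+3)(s^2+s-2)}>0 .
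\end{align*}
Thus $G_s(1)>G_{s+2}(1)>G_{s+4}(1)>\cdots$, and \eqref{eq:limit} implies
\begin{equation}
G_s(1)>2\Phi(1)-1,\qquad s\ge2 .
\label{eq:one}
\end{equation}

Now let $H(u)=G_s(u)-(2\Phi(u)-1)$. On $(0,\sqrt s)$, the derivative of $\log\bigl(G_s'(u)/\Phi'(u)\bigr)$ with respect to $u^2$ is $\frac{2-u^2}{2(s-u^2)}$, and $G_s'$ vanishes beyond $\sqrt s$. Hence $G_s'/\Phi'$ is unimodal, and the set where $H'>0$ is an interval. This interval meets $(0,1)$, because $H(0)=0<H(1)$. On $[1,\infty)$, therefore, $H$ is nondecreasing up to some point (possibly $1$) and nonincreasing afterwards. Since $H(1)>0$ and $H(\infty)=0$, we get $H\ge0$ on $[1,\infty)$. Part (a) now follows from \eqref{eq:sandwich}.

{\em Part (b).} For $r<1$, concavity gives $G_s(r)\ge rG_s(1)$, so the lower bound follows from \eqref{eq:one}. Expanding \eqref{eq:R} for large $s$ gives
\[
R_s(r)=1+\frac{r^2}s-\frac{r^2}{2s}-\frac1{2s}+O(s^{-2})=1-\frac{1-r^2}{2s}+O(s^{-2}).
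\]
By \eqref{eq:step}, the sequence $G_2(r),G_4(r),\ldots$ is eventually strictly increasing. Some of its terms therefore lie below its limit $2\Phi(r)-1$.

{\em Part (c).} Let $\ell(s)=\log(c_s\sqrt{2/s})$, so that $\ell(2)=0$. The integral representation of the digamma function gives
\[
\ell'(s)=\int_0^\infty\frac{e^{-st}}{1+e^{-t}}\,dt-\frac1{2s}
=\frac1{2s^2}\int_0^\infty e^{-v}\,s\tanh\Bigl(\frac v{2s}\Bigr)dv .
\]
Hence $\ell'(2)=\frac34-\log2$, and $s^2\ell'(s)$ is increasing. Integrating $\ell'(s)\ge4\ell'(2)/s^2$ gives
\[
\ell(s)\ge\Bigl(1-\frac2s\Bigr)\Bigl(\frac32-2\log2\Bigr).
\]
For $0\le y\le1$, the function $\frac s2\log(1-\frac ys)$ is nondecreasing in $s\ge2$. With Jensen's inequality, this yields
\begin{align*}
\log\frac{\sqrt2\,G_s(r)}r
&=\ell(s)+\log\int_0^1\Bigl(1-\frac{r^2x^2}s\Bigr)^{\frac s2-1}dx\\
&\ge\Bigl(1-\frac2s\Bigr)\left[\frac32-2\log2+\int_0^1\log\Bigl(1-\frac{r^2x^2}2\Bigr)dx\right].
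\end{align*}
For $z=r^2/2\le0.3042$, the absolute value of the last integral is
\[
\sum_{j\ge1}\frac{z^j}{j(2j+1)}\le\frac z3+\frac{z^2}{10}+\frac{z^3}{21(1-z)}<0.113<\frac32-2\log2 .
\]
Thus $G_s(r)\ge r/\sqrt2=G_2(r)$ for all $s\ge2$, which proves (c).

\subsubsection{Proof of Proposition~\ref{prop:iid}}

We compare two coordinates at a time, as in Hoeffding's work on sums of Bernoulli variables \cite{Hoeffding}. Assume \eqref{eq:binary} with $0<p_i<1-\eps$, and let $S$ be the number of ones observed.

Recall that $\bQ(S=m)/\bP(S=m)$ is strictly increasing in $m\in\{0,\ldots,n\}$. Indeed, $\bP(S=m+1)/\bP(S=m)=e_{m+1}/e_m$, where $e_m$ is the $m$-th elementary symmetric polynomial in the odds $p_i/(1-p_i)$. By Newton's inequalities, this ratio strictly increases in each of the odds. The same holds for the sum over any nonempty subset of the coordinates.

For $\mathbf p=(p_1,\ldots,p_n)$ and $1\le k\le n+1$, define
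\[
F_k(\mathbf p)\triangleq\bQ(S\ge k)-\gamma\,\bP(S\ge k),\qquad F^*\triangleq\max_kF_k .
\]
Then $E_\gamma(\bQ\|\bP)\ge F^*(\mathbf p)$. By the Neyman--Pearson lemma, equality holds if $\mathbf p$ is a constant vector. It therefore suffices to show that, for every small $\delta>0$, the minimum of $F^*$ on the cube $[\delta,1-\eps-\delta]^n$ is attained at a constant vector.

Let $\mathbf p$ be a minimizer. If $F^*(\mathbf p)=0$, then $F_n(\mathbf p)\le0$, that is, $\prod_i(q_i/p_i)\le\gamma$. Replacing every $p_i$ by $\max_jp_j$ preserves this inequality. The likelihood ratio is then at most $\gamma$ everywhere, so $F^*=0$ at a constant vector.

We may thus assume that $F^*(\mathbf p)>0=F_{n+1}$. Since
\[
F_k-F_{k+1}=\bQ(S=k)-\gamma\,\bP(S=k),
\]
the maximum over $k$ is attained at one index or at two adjacent indices in $\{1,\ldots,n\}$. By the first-order optimality condition for a maximum of smooth functions, some convex combination $F=\theta F_k+(1-\theta)F_{k+1}$ of the maximizing functions satisfies
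\begin{equation}
\nabla F(\mathbf p)\cdot(\mathbf p'-\mathbf p)\ge0\quad\text{for every $\mathbf p'$ in the cube}.
\label{eq:kkt}
\end{equation}
We may take $0<\theta\le1$ and $1\le k\le n$, with $\theta=1$ if $k=n$.

Suppose that $p_i<p_j$. Let $S'$ be the sum of the other $n-2$ coordinates, and let $x_m=\bQ(S'=m)$ and $y_m=\bP(S'=m)$ for $m\in\mathbb Z$. For $l=0,1$, put
\[
a_l=\theta x_{k-1-l}+(1-\theta)x_{k-l},\qquad b_l=\theta y_{k-1-l}+(1-\theta)y_{k-l},
\]
and define
\[
A(t)=a_0+(t+\eps)(a_1-a_0),\qquad B(t)=b_0+t(b_1-b_0).
\]
Then $B>0$ on $(0,1)$, and
\[
\frac{\partial F}{\partial p_i}=A(p_j)-\gamma B(p_j),\qquad
\frac{\partial F}{\partial p_j}=A(p_i)-\gamma B(p_i).
\]
Within the cube, $p_i$ can be increased and $p_j$ can be decreased. Hence \eqref{eq:kkt} gives
\[
\frac{A(p_j)}{B(p_j)}\ge\gamma\ge\frac{A(p_i)}{B(p_i)} .
\]
We obtain a contradiction by showing that $A/B$ is strictly decreasing.

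We have $A'B-AB'=-(J+\eps W)$, where
\[
J=a_0b_1-a_1b_0,\qquad W=(a_1-a_0)(b_1-b_0).
\]
For $m<m'$, the number $\Delta(m,m')=x_{m'}y_m-x_my_{m'}$ is nonnegative, and it is positive if both indices lie in $\{0,\ldots,n-2\}$. Expanding $J$ gives
\[
J=\theta^2\Delta(k-2,k-1)+\theta(1-\theta)\Delta(k-2,k)+(1-\theta)^2\Delta(k-1,k)\ge0 .
\]
If $\theta=1$ and $k\in\{1,n\}$, then $a_l=b_l=0$ for one value of $l$, and both are positive for the other. In this case $W>0$, so $J+\eps W>0$. In every other case $J>0$, because $n\ge3$, and only $W<0$ needs attention. Then $J>0$ forces $a_1<a_0$ and $b_1>b_0$, so
\[
J+\eps W>J+W=b_0(a_0-a_1)+a_1(b_1-b_0)\ge0 .
\]
Thus $A/B$ is strictly decreasing, and the minimizer is a constant vector.

\subsubsection{Proof of Theorem~\ref{thm:exact}}

The case $n=2$ follows from Corollary~\ref{cor:mean}. For $n\ge3$, by Proposition~\ref{prop:iid}, we must minimize
\[
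\tv\bigl(\Ber(p)^n,\Ber(p+\eps)^n\bigr)=\max_{1\le k\le n}F_k(p),\qquad
F_k(p)=\int_p^{p+\eps}\beta_{k,n-k+1}(t)\,dt,
\]
over $p\in[0,1-\eps]$. In this proof, $k$ is a free index.

{\em Step 1: reduction to finitely many values of $p$.}
For $\kappa,u\in(0,1)$, let $p_\kappa(u)$ be the solution $p\in(0,1-u)$ of
\begin{equation}
\kappa\log\frac qp=(1-\kappa)\log\frac{1-p}{1-q},\qquad q=p+u .
\label{eq:kappa}
\end{equation}
As $p$ grows, the left side decreases from $+\infty$ and the right side increases to $+\infty$. The solution is therefore unique, and it increases with $\kappa$. For $\kappa=k/n$ and $u=\eps$, equation \eqref{eq:kappa} is \eqref{eq:tie}. Put $p_0(\eps)=0$ and $p_1(\eps)=1-\eps$.

For $0<p<1-\eps$ and $1\le k\le n-1$, the difference $F_k(p)-F_{k+1}(p)$ has the sign of $p_{k/n}(\eps)-p$. Hence $F_k$ is the largest of the $n$ functions on $[p_{(k-1)/n}(\eps),p_{k/n}(\eps)]$. It is log-concave, being a convolution of log-concave functions, so its minimum on this interval is at an endpoint. At $p=0$ and $p=1-\eps$, the distance has its largest possible value $1-(1-\eps)^n$. The minimum is therefore attained at $p=p_{k/n}(\eps)$ for some $1\le k\le n-1$.

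At this point $F_k=F_{k+1}$. Since $\beta_{k,n-k}=\frac{n-k}n\beta_{k,n-k+1}+\frac kn\beta_{k+1,n-k}$, their common value is
\[
v_k\triangleq\int_p^{p+\eps}\beta_{k,n-k}(t)\,dt,\qquad p=p_{k/n}(\eps).
\]
By symmetry $v_k=v_{n-k}$. It remains to show that $v_k$ is nondecreasing for $k\ge n/2$.

{\em Step 2: a formula for $v_k$.}
Fix $\kappa=k/n$, and regard $p=p_\kappa(u)$ and $q=p+u$ as functions of $u$. Let $d(\cdot\|\cdot)$ be the binary relative entropy. Equation \eqref{eq:kappa} says that
\[
\eta(u)\triangleq d(\kappa\|p)=d(\kappa\|q).
\]
Thus $p<\kappa<q$, and $[p,q]$ grows from $\{\kappa\}$ to $[0,1]$ as $u$ goes from $0$ to $1$. Since $\frac{\partial}{\partial t}d(\kappa\|t)=\frac{t-\kappa}{t(1-t)}$,
\[
q'=\eta'\,\frac{q(1-q)}{q-\kappa},\qquad -p'=\eta'\,\frac{p(1-p)}{\kappa-p}.
\]
Adding these identities and using $q'-p'=1$ gives
\begin{equation}
u\eta'(u)=\frac\omega{1-\omega},\qquad\omega\triangleq\frac{(q-\kappa)(\kappa-p)}{\kappa(1-\kappa)}\in(0,1).
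\label{eq:omega}
\end{equation}

The density $\beta_{k,n-k}(t)$ is proportional to $e^{-nd(\kappa\|t)}/(t(1-t))$. With $g=e^{-n\eta}$,
\[
\frac d{du}\int_p^q\frac{e^{-nd(\kappa\|t)}}{t(1-t)}\,dt
=\frac{g\,u\eta'}{(q-\kappa)(\kappa-p)}
=\frac{g\,(1+u\eta')}{\kappa(1-\kappa)}
=\frac{g-ug'/n}{\kappa(1-\kappa)} .
\]
Integrating by parts and using $g(1-)=0$, we obtain
\[
v_k=\frac{\int_0^\eps g-\frac{\eps\,g(\eps)}{n+1}}{\int_0^1g}=\frac{I_1-\frac\eps{n+1}}{I_1+I_2},
\]
where
\[
I_1=\int_0^\eps e^{n(\eta(\eps)-\eta(u))}\,du\ge\eps,\qquad
I_2=\int_\eps^1e^{-n(\eta(u)-\eta(\eps))}\,du .
\]
A pointwise increase of $\eta'$ increases $I_1$ and decreases $I_2$, so it increases $v_k$. By \eqref{eq:omega}, it suffices to show that $\omega$ increases with $\kappa\in[\frac12,1)$ for each fixed $u$.

{\em Step 3: monotonicity of $\omega$.}
Put $a=\frac12\log\frac qp$ and $b=\frac12\log\frac{1-p}{1-q}$. Then $\kappa=b/(a+b)$, and
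\[
X\triangleq\coth a=\frac{p+q}u,\qquad Y\triangleq\coth b=\frac{2-p-q}u .
\]
Moreover,
\[
1-\omega=\frac{pq}\kappa+\frac{(1-p)(1-q)}{1-\kappa}=\frac{u^2}4\,\Psi,\qquad
\Psi\triangleq\Bigl(1+\frac ab\Bigr)(X^2-1)+\Bigl(1+\frac ba\Bigr)(Y^2-1).
\]
As $\kappa$ increases, $X$ increases while $X+Y=2/u$ stays fixed. Regard $\Psi$ as a function of $X$ and $Y$, using $da/dX=-\sinh^2a$ and $db/dY=-\sinh^2b$. With $\sigma=\bigl(\frac{b\sinh a}{a\sinh b}\bigr)^2$, differentiation gives
\[
ab\Bigl(\frac{\partial\Psi}{\partial X}-\frac{\partial\Psi}{\partial Y}\Bigr)
=2(a+b)(a\coth a-b\coth b)+a(\sigma-1)+b\Bigl(1-\frac1\sigma\Bigr).
\]
If $\kappa>\frac12$, then $a<b$. The functions $x\coth x$ and $(\sinh x)/x$ are increasing for $x>0$, so all three terms are negative. Hence $\Psi$ decreases and $\omega$ increases, which completes the proof.

\subsubsection{Proof of Theorem~\ref{thm:hilbert}}

Assume \eqref{eq:binary}, and write $h_i=h_{P_i,Q_i}$ and $h_*=h_{U_\eps,V_\eps}$. The pair $(P_i\times Q_i,\,Q_i\times P_i)$ has transform $|h_i|^2$. So does the pair of 3-element distributions
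\[
(a,\,1-a-b,\,b),\qquad(b,\,1-a-b,\,a),
\]
where $b=p_i(1-q_i)$ and $a=b+\eps$.

Since $p_i+(1-q_i)=1-\eps$, we have $b\le b_*\triangleq(1-\eps)^2/4$. Consider the channel that moves a mass $b_*-b$ from the middle symbol to each outer symbol. It turns this 3-element pair into the one obtained from $(U_\eps,V_\eps)$. (This comparison reflects the role of the symmetric configuration in selecting the better of two binomial populations \cite{SobelHuyett}.) Applying the data processing inequality to $n/2$ independent copies, and using \eqref{eq:hilbert}, we get
\[
\int|h_i|^n\,d\mu\le\int h_*^n\,d\mu .
\]
H\"older's inequality then gives $\int\prod_ih_i\,d\mu\le\int h_*^n\,d\mu$. By \eqref{eq:hilbert}, this is the assertion.

\subsection{Discussions on the Bounds}

\begin{discussion}
By \eqref{eq:I},
\[
1-T_s(\eps)=(1-\eps^2)^{s/2}\cdot\frac1\pi\int_{\mathbb R}\frac{dx}{(1+x^2)(1+\eps^2x^2)^{s/2}} .
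\]
The second factor is at most $1$, and dropping it turns Theorem~\ref{thm:general} into \eqref{eq:old}. Thus the Bhattacharyya bound results from replacing each $|h_i(t)|$ by its value at $t=0$. For fixed $\eps\in(0,1)$ and even $n\to\infty$, the same formula gives
\[
1-M_n(\eps)\sim\frac1\eps\sqrt{\frac2{\pi n}}\;e^{-nC(\eps)},
\]
where $C(\eps)=-\frac12\log(1-\eps^2)$ is the minimal Chernoff information found in \cite{Sason}.
\end{discussion}

\begin{discussion}
The exact value of $L(r)$ for $0.78<r<1$ is not determined here. The lower bound in \eqref{eq:sandwich} is concave, and its values at both ends of this interval are known. Its chord, together with the upper bound $G_4$, gives
\[
\frac{1-r}{0.22}\cdot\frac{0.78}{\sqrt2}+\frac{r-0.78}{0.22}\,\bigl(2\Phi(1)-1\bigr)\ \le\ L(r)\ \le\ \frac{3r}4-\frac{r^3}{16}.
\]
The difference between the two sides is a cubic polynomial. Its maximum on the interval occurs near $r=0.906$ and is less than $0.007$. We conjecture that the upper bound in \eqref{eq:sandwich} is exact for all $r$.
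\end{discussion}

\section{Bounds for Hypothesis Testing and for Sums of Independent Random Variables}
\label{sec:appl}

Consider testing $\bP$ against $\bQ$ with equal prior probabilities. The least error probability is $P_{\mathrm e}=\frac12(1-\tv(\bP,\bQ))$, so Theorem~\ref{thm:gauss} gives the following.

\begin{corollary}
\label{cor:test}
If $\sum_i\eps_i^2\ge1$, then
\[
P_{\mathrm e}\le1-\Phi\Bigl(\sqrt{\eps_1^2+\cdots+\eps_n^2}\,\Bigr).
\]
For $0<\delta\le1-\Phi(1)=0.1586\ldots$, the condition $\sum_i\eps_i^2\ge\bigl(\Phi^{-1}(1-\delta)\bigr)^2$ therefore guarantees $P_{\mathrm e}\le\delta$. No smaller threshold gives this guarantee for all finite products.
\end{corollary}

For example, $n\ge2.71/\eps^2$ independent samples suffice to distinguish any two given distributions at distance $\eps$ with $P_{\mathrm e}\le0.05$. For small $\eps$, the bound \eqref{eq:old} asks for about $4.61/\eps^2$ samples. For given $n\ge2$ and $\eps\in(0,1)$, the exact worst-case error probability is $\frac12(1-M_n(\eps))$.

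If $\bP$ has prior probability $\gamma/(1+\gamma)$ with $\gamma\ge1$, the least error probability is $(1-E_\gamma(\bQ\|\bP))/(1+\gamma)$. For $n\ge3$ observations with a common distance, Proposition~\ref{prop:iid} thus reduces the worst case for any prior to a problem in one real parameter.

Finally, letting the distances tend to zero gives two moment inequalities.

\begin{corollary}
\label{cor:moments}
Let $X_1,\ldots,X_n$ be independent integrable random variables with mean zero. Then
\begin{equation}
\E\,\Bigl|\sum_iX_i\Bigr|\ge\frac1{\sqrt2}\Bigl(\sum_i(\E|X_i|)^2\Bigr)^{1/2}.
\label{eq:szarek}
\end{equation}
If $n\ge2$ and $\E|X_i|=1$ for all $i$, then, with $k=\lfloor n/2\rfloor$,
\begin{equation}
\E\,\Bigl|\sum_iX_i\Bigr|\ge n\binom nk\Bigl(\frac kn\Bigr)^k\Bigl(1-\frac kn\Bigr)^{n-k}.
\label{eq:mattner}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Replace each $X_i$ by its conditional mean given its sign. This preserves $\E X_i$ and $\E|X_i|$, and by Jensen's inequality it does not increase $\E|\sum_iX_i|$. We may therefore assume that the variables are bounded. Let $P_i$ be the law of $X_i$, and let $dQ_i=(1+tx)\,dP_i$ for small $t>0$. Then $\eps_i=\frac t2\E|X_i|$, and
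\[
\tv(\bP,\bQ)=\frac12\,\E\,\Bigl|\prod_i(1+tX_i)-1\Bigr|=\frac t2\,\E\,\Bigl|\sum_iX_i\Bigr|+O(t^2).
\]
As $t\to0$, Theorem~\ref{thm:gauss}(c) gives \eqref{eq:szarek}. The interval of integration in \eqref{eq:exact} contains $k/n$, so $M_n(\eps)/\eps\to\beta_{k,n-k}(k/n)$ as $\eps\to0$. This limit equals the right side of \eqref{eq:mattner}.
\end{IEEEproof}

For Rademacher sums, \eqref{eq:szarek} is Szarek's inequality \cite{Szarek}. For identically distributed summands, \eqref{eq:mattner} is Mattner's inequality \cite{Mattner}. The constants are optimal already in those cases. Corollary~\ref{cor:moments} shows that the first inequality does not need symmetry, and that the second does not need a common distribution.

\end{document}
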